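\documentclass[10pt,conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\bar\eta}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\sa}{\mathsf{a}}
\DeclareMathOperator{\len}{len}

\begin{document}

\title{A converse to threshold saturation:\\ regular LDPC codes near the erasure capacity under belief propagation are long chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spatially coupled regular low-density parity-check (LDPC) codes approach capacity under belief propagation (BP). We prove a converse that needs no assumption on the cycles of the Tanner graph.
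If BP succeeds on the binary erasure channel (BEC) at a design rate close to capacity, then the parity-check matrix can be permuted into staircase form, up to one entry per column.
If the matrix is regular, its nodes can be spread evenly over a unit interval so that the mean edge length vanishes with the gap to capacity.
At any gap, a regular code of design rate $R$ and normalized second singular value $\lambda$ has threshold at most $(1-R)(\lambda^2+o(1))$ as the degrees grow, and this is tight if a vanishing fraction of known bits is allowed.
Under density evolution, the results for regular codes extend to all binary memoryless symmetric channels.
Finally, we bound the number of iterations on the BEC for graphs with arbitrary cycles. At small relative gap $\eta$ and row weight at most $r$, it is at least $\eta^{-c/\ln r}$, where $c>0$ depends only on the channel.
\end{abstract}
\begin{IEEEkeywords}
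spatially coupled LDPC codes, parallel peeling decoding, converse bounds
\end{IEEEkeywords}

\section{Introduction}

Regular low-density parity-check (LDPC) codes of large degree are nearly useless under belief propagation (BP) when their graph is drawn uniformly at random. Arranged along a chain, codes with the same degrees approach the capacity of every binary-input memoryless symmetric (BMS) channel \cite{KRU11,KRU13,KYMP}. A decoding wave runs along the chain, and its speed and fluctuations govern the finite-length performance \cite{Aref,OU,SGB}.

Stinner, Barletta and Olmos \cite{SBO} describe this wave on the binary erasure channel (BEC) by parallel peeling decoding (PPD). They show that PPD and BP resolve the same variable nodes (VNs) in each iteration, and that the number of resolved VNs is at most the number of degree-one check nodes (CNs). Neither fact refers to a chain or an ensemble. The difference between the two numbers counts CNs that are wasted, and a code near capacity can waste very few. This suggests reversing the question: if PPD wastes almost no CNs on some graph, must that graph be a chain?

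Known converses do not answer this. Bounds that hold for every matrix concern its density \cite{SU}. Finer bounds use density evolution (DE) for ensembles. Irregular ensembles approach capacity without explicit coupling, on the BEC \cite{LMSS} and, by a recent result of Mergen reported in \cite{KU26}, on all BMS channels. Kudekar and Urbanke \cite{KU26} bound the irregularity that this requires. For the number of iterations, Khandekar and McEliece \cite{KM} conjectured growth like the inverse gap to capacity. Sason and Wiechman \cite{SW} proved such a lower bound for several ensembles on the BEC with a positive fraction of degree-two VNs. Arguments based on DE do not cover graphs with many short cycles.

In this work we show that a chain is unavoidable for regular codes. Let $\eta$ be the fraction of wasted CNs, which for a successful decoder is essentially the gap to capacity divided by $1-R$, with $R$ the design rate. We prove the following for the BEC and graphs with arbitrary cycles.
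\begin{itemize}
\item As $\eta\to0$, every parity-check matrix becomes a staircase, that is, a one-sided coupled matrix, apart from one entry per column. This entry cannot be dispensed with (Theorem~\ref{th:stair}).
\item As $\eta\to0$, every regular Tanner graph becomes a long chain: its nodes split evenly into a growing number of positions, and almost all edges join equal or adjacent positions (Theorem~\ref{th:chain}).
\item Expansion limits the threshold of regular codes by $\epsilon\le(1-R)(\lambda^2+o(1))$ as the degrees grow. With a vanishing fraction of known bits, as in a terminated chain, the bound is attained (Theorem~\ref{th:spec} and Proposition~\ref{pr:tight}).
\item For a fixed channel, small $\eta$ and row weights at most $r$, at least $\eta^{-c/\ln r}$ iterations are needed. If $\epsilon\le\eta$, the bound is of order $1/(\eta\ln(1/\eta))$ for any weights (Theorem~\ref{th:iter}).
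\end{itemize}
We also prove the second and third statements for all BMS channels under DE. To our knowledge, all four are new.

The main tool is to run PPD backwards, so that each bit is examined once and its erasure status is a fresh coin. This is peeling on the transposed matrix, known from efficient encoding \cite{RUenc}, erasure quantization \cite{MY} and LT codes \cite{LT}. We use it to prove converses. We also use a sampling step in the spirit of Sapozhenko \cite{Sap}, Tanner's eigenvalue argument \cite{Tanner}, and the potential of \cite{KYMP}.

Section~\ref{sec:codes} fixes the notation and Section~\ref{sec:dec} introduces the reverse decoder. Sections~\ref{sec:chain}, \ref{sec:spec} and~\ref{sec:iter} treat the chain structure, expansion and the number of iterations. Two longer proofs are in the appendices.

\section{Codes, Channels and Layouts}\label{sec:codes}

Let $\HH$ be a binary $m\times n$ matrix, with design rate $R=1-m/n$. Its columns are the VNs and its rows are the CNs. We write $\Nb_v$ and $\Nb_c$ for the neighbors of a node and $\Nb(S)$ for those of a set. The matrix is $(l,r)$-\emph{regular} if all columns have weight $l$ and all rows have weight $r$, where always $3\le l\le r$.

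\subsection{Channels}
The channel is a BMS channel of capacity $1-h$ with $0<h<1$. For the BEC, $h=\epsilon$, and $E$ denotes the set of erased VNs. A fixed set of bits may be \emph{known} to the decoder and is never erased. In this way a terminated coupled code is a regular code with a few known bits.

\subsection{Layouts}
\begin{definition}[Layout]
A layout orders the VNs and the CNs. It places the $i$-th VN at $x_v=(i-\frac12)/n$ and the $j$-th CN at $z_c=(j-\frac12)/m$. We denote by $\len(\HH)$ the minimum over all layouts of the mean of $|x_v-z_c|$ over the edges.
\end{definition}

Suppose $\len(\HH)\le s$, and cut $[0,1]$ into $\lfloor s^{-1/2}\rfloor$ equal positions. By Markov's inequality, all but a fraction $\sqrt s$ of the edges join equal or adjacent positions. This is our meaning of a long chain.

In a regular graph, $x_v$ and $z_c$ both have mean $\frac12$ over the edges. Writing $\langle\cdot\rangle$ for this mean, we obtain
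\begin{equation}\label{eq:oneside}
\langle|x_v-z_c|\rangle=2\langle(x_v-z_c)_+\rangle .
\end{equation}

For regular $\HH$, let $\lambda$ be the second largest singular value divided by $\sqrt{lr}$. Under the edge average, $x_v$ and $z_c$ have variances at least $\frac1{16}$ and correlation at most $\lambda$. Hence $\langle(x_v-z_c)^2\rangle\ge(1-\lambda)/8$, and
\begin{equation}\label{eq:lengap}
1-\lambda\le8\len(\HH).
\end{equation}

\section{Decoders}\label{sec:dec}

\subsection{Parallel Peeling Decoder}
In each iteration of PPD, every CN with exactly one unresolved neighbor resolves it. By \cite{SBO}, BP resolves the same VNs in the same iterations. When several CNs resolve one VN simultaneously, we credit the one with the smallest index. Credited CNs are \emph{used}. Their number equals the number of recovered bits.

\begin{definition}[Efficiency]
Let $1/m\le\eta\le\frac12$. The matrix $\HH$ is $(\eta,T)$-efficient on the BEC if, with probability at least $\frac12$, $T$ iterations recover at least $(1-\eta)m$ erased bits. It is $\eta$-efficient if this holds for some $T$. We put $\be=\eta\ln(e/\eta)\le1$.
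\end{definition}

For example, let $R=1-\epsilon-\delta$, let no bit be known, and suppose that at most $pn$ erasures remain with probability $\frac34$. By Chebyshev's inequality we may take $\eta m=(\delta+p)n+2\sqrt{\epsilon n}$. Thus $\eta\to0$ along every sequence of codes that achieves capacity under BP in design rate, with vanishing bit erasure probability.

For a set $U$ of CNs, let $\Tr$ be the following event. There are a bijection $c\mapsto v(c)$ from $U$ to $E\cap\Nb(U)$ and labels $t(c)\in\{1,\dots,T\}$ such that $v(c)\in\Nb_c$ and every other neighbor of $v(c)$ in $U$ has a label larger than $t(c)$.

\begin{lemma}\label{le:U}
If $\HH$ is $(\eta,T)$-efficient, there is a fixed set $U$ with $|U|\ge(1-\eta)m$ and
\begin{equation}\label{eq:PT}
P(\Tr)\ge e^{-2m\be}.
\end{equation}
\end{lemma}
\begin{proof}
If $U$ is the set of CNs used in $T$ iterations, then $\Tr$ holds, with $v(c)$ the VN that $c$ resolves and $t(c)$ its iteration. There are at most $(e/\eta)^{\eta m}=e^{m\be}$ sets of size at least $(1-\eta)m$. One of them is the used set with probability at least $\frac12e^{-m\be}$, and $m\be\ge1$.
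\end{proof}

\subsection{Reverse Peeling Decoder}
Fix this $U$. The reverse decoder keeps a set of \emph{open} CNs, initially $U$. In one step it picks an untested VN with at most one open neighbor and \emph{tests} whether it is erased. If so, its open neighbor, if there is one, is \emph{closed}. The choice of the VN may depend on earlier tests and on independent randomness. Given the past, the untested bits therefore keep their original product distribution, whatever cycles the graph has.

In the \emph{parallel schedule}, a round tests all VNs that are eligible at its start.

\begin{theorem}[Reversed Recovery]\label{th:rev}
On $\Tr$, under any schedule, a CN $c\in U$ is closed exactly when $v(c)$ is tested. The parallel schedule closes all of $U$ within $T$ rounds.
\end{theorem}
\begin{proof}
Suppose the first claim holds so far, and an erased VN of $\Nb(U)$ is tested. It equals $v(c)$ for some $c$. Since $v(c)$ was untested, $c$ is open. So $c$ is its only open neighbor, and $c$ is closed.

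Once all CNs with labels larger than $t(c)$ are closed, $v(c)$ is eligible or already tested. By induction, $c$ is closed by round $T-t(c)+1$.
\end{proof}

As a first use, let all rows have weight at most $r$. We may generate the tests by giving each CN its own sequence of coins, and using its next coin whenever it is the only open neighbor of a tested bit that is not known. A CN closes only if one of its first $r$ coins shows an erasure. Thus $P(\Tr)\le(1-(1-\epsilon)^r)^{m/2}$, and \eqref{eq:PT} gives
\begin{equation}\label{eq:deg}
(1-\epsilon)^r\le4\be .
\end{equation}
This is a form of the familiar density bound \cite{SU}.

\subsection{Density Evolution}
On a general BMS channel we consider DE on the graph of $\HH$: each edge carries its own message densities, and the inputs of a node are treated as independent \cite{MCT}. This describes $T$ iterations of BP exactly if the girth exceeds $4T$. It also describes large random lifts of $\HH$.

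Let $h_v\in\{0,h\}$ be the entropy of bit $v$ given its channel output, and let $H_v$ be its entropy given also its incoming messages. The \emph{gain} is $G=\sum_v(h_v-H_v)$. For $1/m\le\eta\le\frac12$, we call $\HH$ $\eta$-\emph{efficient under DE} if $G\ge(1-\eta)m$ after some number of iterations.

\begin{lemma}\label{le:DE}
Let $\HH$ be $(l,r)$-regular, and let DE reach the gain $G_0$. There is a finite sequence of states $(H_v,\Psi_c)$ with the following properties.
\begin{enumerate}
\item[(i)] Each $H_v\ge0$ decreases from $h_v$, and each $\Psi_c\le1$ increases from $0$. At most one $\Psi_c$ changes per step. The final gain is at least $G_0$.
\item[(ii)] In every state, $G\le\sum_c\Psi_c$.
\item[(iii)] In every state, $\Psi_c\le2\exp(-\frac12\sum_{v\in\Nb_c}H_v^2)$.
\item[(iv)] There are absolute constants $C_1,r_1$ such that for $r\ge r_1$, in every state,
$\Psi_c\sum_{v\in\Nb_c}H_v\le C_1r^{3/4}(1-\Psi_c)$.
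\end{enumerate}
Moreover, $G_0\ge(1-\eta)m$ implies $(1-h)^r\le2\eta$.
\end{lemma}

The proof is in Appendix~\ref{ap:DE}. On the BEC, $\Psi_c$ is the probability that at most one input of $c$ is erased.

\section{The Structure of Capacity-Approaching Codes}\label{sec:chain}
In this section the design rate is at most the capacity, that is, $hn\le m$.

\subsection{Arbitrary Matrices}
\begin{theorem}[Staircase Form]\label{th:stair}
Let $\HH$ be any $\eta$-efficient matrix on the BEC with $\epsilon n\le m$. There is a layout in which every VN $v$ has at most one neighbor $c$ with $z_c<x_v-4\sqrt{\be}$.
\end{theorem}
\begin{proof}
Run the parallel schedule, making the tests of each round in index order, until no VN is eligible. Let $S_i$ be the number of erasures found in the first $i$ tests. The process $S_i$ is dominated by the partial sums of independent Bernoulli($\epsilon$) variables. With $y=3m\sqrt{\be}$, the maximal form of Bernstein's inequality gives
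\[
P(\exists i:S_i>\epsilon i+y)\le e^{-y^2/(2\epsilon n+2y/3)}\le e^{-9m\be/4}.
\]
By \eqref{eq:PT}, some erasure pattern in $\Tr$ has $S_i\le\epsilon i+y$ for all $i$. Fix it. By Theorem~\ref{th:rev}, all CNs of $U$ are closed, and hence all VNs are tested.

Order the VNs as they are tested. List first the CNs outside $U$, then the others as they are closed. When the $i$-th VN is tested, all its neighbors but at most one are among the first $\eta m+S_{i-1}$ CNs. These neighbors satisfy
\[
z_c\le\eta+\frac{\epsilon(i-1)}m+3\sqrt{\be}\le x_v+4\sqrt{\be}.
\]
Reversing both orders gives the claim.
\end{proof}

Thus, apart from one entry per column, the first $zm$ rows involve only about the first $zn$ columns, for all $z$ at once.

The exceptional entry is needed. In the heavy-tail/Poisson ensembles \cite{LMSS}, which achieve capacity, each column independently picks at least two rows uniformly. Take $\epsilon=0.1$, $m\le n/8$ and $n$ large. A fixed set of $0.51m$ rows contains the support of a column with probability at most $0.27$. By Hoeffding's inequality, the probability that some such set contains $0.49n$ columns is at most $2^me^{-0.096n}\to0$. So these matrices have no staircase form without exceptions.

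\subsection{Regular Matrices}
\begin{theorem}[Necessity of a Chain]\label{th:chain}
Let $\HH$ be $(l,r)$-regular with $hn\le m$.
\begin{enumerate}
\item[(a)] If $\HH$ is $\eta$-efficient on the BEC, then
\[\len(\HH)\le8\sqrt{\be}+2/l .\]
\item[(b)] If $\HH$ is $\eta$-efficient under DE on a BMS channel, and $\eta$ is below a constant depending only on $h$, then
\[\len(\HH)\le30\eta+64e^{-h^2r/8}.\]
\end{enumerate}
In both cases, for fixed $h$, $\len(\HH)\to0$ and $\lambda\to1$ as $\eta\to0$.
\end{theorem}
\begin{proof}
(a) In Theorem~\ref{th:stair}, the exceptional edges form a fraction at most $1/l$. Apply \eqref{eq:oneside}.

(b) Use the states of Lemma~\ref{le:DE}. Put $u_v=1-H_v/h$ and
\[
A=\langle u_v(1-\Psi_c)\rangle,\qquad B=\langle\Psi_c(1-u_v)\rangle .
\]
We first bound $A+B$ in every state. Let $\nu n$ bits be known and let $\kappa=hn/m\le1$. Efficiency implies $\kappa(1-\nu)\ge1-\eta$, and (ii) reads $\kappa(\langle u_v\rangle-\nu)\le\langle\Psi_c\rangle$. Therefore
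\[
A-B=\langle u_v\rangle-\langle\Psi_c\rangle\le1-\kappa(1-\nu)\le\eta .
\]
Fix $c$ and let $S=\sum_{v\in\Nb_c}(1-u_v)$. Since $(1-h)^r\le2\eta$, we may assume that $r$ is large in terms of $h$. If $S\le r/2$, then (iv) gives $\Psi_cS\le\frac12(1-\Psi_c)(r-S)$. If $S>r/2$, then $\sum_{v\in\Nb_c}H_v^2\ge h^2r/4$, and (iii) gives $\Psi_c\le2e^{-h^2r/8}$. Summing over $c$ yields $B\le A/2+2e^{-h^2r/8}$. Hence
\[
A+B\le s:=3\eta+8e^{-h^2r/8}.
\]

Let $X=\{v:u_v>\frac12\}$ and $Z=\{c:\Psi_c>\frac12\}$. An edge with exactly one end in $X\cup Z$ has $u_v(1-\Psi_c)+\Psi_c(1-u_v)\ge\frac12$. Such edges form a fraction at most $2s$, so by regularity $|X|/n\le|Z|/m+2s$. Both sets grow with time. The set $Z$ starts empty and gains at most one CN per step. By (ii), it ends with at least $(1-2\eta)m$ CNs.

Order the nodes by their entry into $X$ or $Z$, with the remaining nodes last. For $0<\tau<1-2\eta$, there is a state with $Z=\{c:z_c\le\tau\}$. An edge with $z_c\le\tau<x_v$ has either $v\notin X$, or $v\in X$ and $x_v>\tau$. Since $X$ is an initial segment, these edges form a fraction at most $2s+(2s+\frac1{2m}+\frac1{2n})$. Integrating over $\tau\in(0,1)$ and using $1/n\le1/m\le\eta$ gives $\langle(x_v-z_c)_+\rangle\le4s+3\eta$. Now apply \eqref{eq:oneside}.

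Finally, $r\to\infty$ as $\eta\to0$, by \eqref{eq:deg} or Lemma~\ref{le:DE}, and $l\ge hr$. With \eqref{eq:lengap}, this proves the last statement.
\end{proof}

\section{The Threshold of an Expander}\label{sec:spec}
Expansion guarantees the correction of a certain fraction of worst-case errors \cite{SS}. We show that it also limits the BP threshold, at any distance from capacity. Put
\[
\kappa=\frac{h}{1-R}=\frac{hr}{l},
\]
so that $\kappa=1$ is the Shannon limit.

\subsection{Upper Bound}
\begin{theorem}[Threshold and Spectral Gap]\label{th:spec}
Let $\HH$ be $(l,r)$-regular with at most $m/l$ known bits. Assume one of the following.
\begin{enumerate}
\item[(a)] On the BEC, BP recovers at least $\epsilon n/2$ erased bits with probability at least $\frac12$. Put $D=4$.
\item[(b)] On a BMS channel, DE reaches a gain of at least $hn/2$. Put $D=4/\sqrt h$.
\end{enumerate}
Then for every $q\in[1/l,1]$,
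\begin{equation}\label{eq:spec}
\kappa\le\Bigl(\lambda^2+\frac8{ql}\Bigr)\bigl(1+D\sqrt{q\ln l}\bigr)^2 .
\end{equation}
In particular, $\kappa\le\lambda^2+O\bigl(D^2(\ln l/l)^{1/3}\bigr)$.
\end{theorem}
\begin{proof}
We may assume $\kappa>8/(ql)$. Let $k=\lceil m/(ql)\rceil$. Since $m\ge l$,
\[
k\le\frac{2m}{ql},\qquad qk\ge\frac ml\ge1,\qquad\frac{hn}2>2k .
\]
For a set $Z$ of $k$ CNs, put $d_v=|\Nb_v\cap Z|$, $w_v=qd_v/(1+qd_v)$ and $W=\sum_vw_v$. We have $\sum_vd_v=rk$ and $\sum_vd_v^2\le lrk(\lambda^2+k/m)$. By the Cauchy--Schwarz inequality,
\[
W\ge\frac{(\sum_vd_v)^2}{\sum_vd_v(d_v+1/q)}\ge\frac{rk/l}{\lambda^2+3/(ql)} .
\]
It thus suffices to find $Z$ with
\begin{equation}\label{eq:W}
\sqrt{hW}\le\sqrt k\,\bigl(1+D\sqrt{q\ln l}\bigr).
\end{equation}

(a) For a set $S$ of CNs, let $\mu_S=\E|\Nb(S)\cap E|$ and $y_S=|S|\ln l+m/l+1$. By the Chernoff bound, the inequality
\begin{equation}\label{eq:chern}
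|\Nb(S)\cap E|\ge\mu_S-\sqrt{2\mu_Sy_S}
\end{equation}
fails with probability at most $e^{-y_S}$. Moreover $\sum_Se^{-y_S}=e^{-1-m/l}(1+1/l)^m<\frac12$. So there is a pattern $E$ for which \eqref{eq:chern} holds for all $S$ and at least $k$ bits are recovered. Fix it, and let $Z$ consist of the first $k$ used CNs. Then $|\Nb(Z)\cap E|=k$, so every $S\subseteq Z$ satisfies $\sqrt{\mu_S}\le\sqrt k+\sqrt{2y_S}$.

Now let $S$ contain each CN of $Z$ independently with probability $q$. The mean of $y_S$ is at most $3qk\ln l$. A VN lies in $\Nb(S)$ with probability $1-(1-q)^{d_v}\ge w_v$, and at most $qk$ bits are known. So the mean of $\mu_S$ is at least $\epsilon W-qk$. Minkowski's inequality gives
\[
\sqrt{\epsilon W}\le\sqrt{qk}+\sqrt k+\sqrt{6qk\ln l},
\]
which implies \eqref{eq:W}.

(b) In Lemma~\ref{le:DE}, let $Z=\{c:\Psi_c>1/l\}$. By (ii), $G\le|Z|+m/l$. The final gain exceeds $2k$, so by (i) there is a state with $|Z|=k$. In it, $G\le k+qk$, and (iii) gives
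\[
\sum_vd_vH_v^2\le2k\ln(2l)\le4k\ln l .
\]
Since $w_v\le\min(1,qd_v)$ and at most $qk$ bits are known,
\[
hW\le G+qk+\sum_vw_vH_v\le k(1+2q)+2\sqrt{Wqk\ln l}.
\]
Hence $\sqrt{hW}\le\sqrt k\,(1+q+2\sqrt{q\ln l/h})$, which implies \eqref{eq:W}.

The last claim follows with $q=l^{-2/3}(\ln l)^{-1/3}$.
\end{proof}

Taking $q=1$ shows that every regular graph with $\lambda^2=O(1/l)$ has $\kappa=O(\ln l/l)$ on the BEC. This includes all biregular Ramanujan graphs, with or without short cycles.

\subsection{Tightness}
\begin{proposition}\label{pr:tight}
Fix a BMS channel, a rational $\rho\in(h,1]$ and $\xi>0$. There are $(l,r)$-regular matrices with $l/r=\rho$, arbitrarily large $l$, at most $m/l$ known bits and $\lambda^2\le\kappa+\xi$, for which DE reaches $\sum_vH_v\le\xi n$. If the channel is a BEC, BP also leaves at most $\xi n$ erasures with probability at least $1-\xi$.
\end{proposition}
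\begin{proof}
Choose a rational $\rho_1$ with $h<\rho_1<\min(\rho,h+\xi\rho/2)$. Put $l_1=\rho_1r$ and $l_2=l-l_1$. By \cite{KRU13}, if $r$ and then the coupling width $w$ are large, DE for the terminated $(l_1,r,L,w)$ ensemble converges to perfect decoding for all large $L$. Close this chain into a regular ring by adding $w$ positions of known bits. For large $L$, at most $n/r=m/l$ bits are known.

Let $\HH_1$ be a sample without multiple edges, with the number of VNs per position tending to infinity. It is locally tree-like with high probability, so it can be chosen to have the stated decoding properties.

By \cite{BDH}, a large random $(l_2,r)$-regular matrix $\HH_2$ has second singular value at most $\sqrt{l_2-1}+\sqrt{r-1}+o(1)$ with high probability. Stack $\HH_1$ on such a matrix. Additional rows harm neither DE nor peeling. On vectors orthogonal to the constant one, $\HH_1^\top\HH_1+\HH_2^\top\HH_2$ has norm at most $l_1r+5r$. Thus $\lambda^2\le l_1/l+5/l\le\kappa+\xi$ for large $l$.
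\end{proof}

For $\kappa$ close to one, these matrices are $\eta$-efficient with $\eta=1-\kappa+o(1)$, as $\xi\to0$ and $l\to\infty$. By \eqref{eq:lengap}, they have $\len(\HH)\ge\eta/16-o(1)$. So the linear dependence on $\eta$ in Theorem~\ref{th:chain}(b) is optimal.

\section{The Number of Iterations}\label{sec:iter}
\begin{theorem}[Iterations on Arbitrary Graphs]\label{th:iter}
Let $\HH$ be any $(\eta,T)$-efficient matrix on the BEC.
\begin{enumerate}
\item[(a)] We have $(1-\epsilon)^T\le4\be\,(T+1)$. In particular, if $\epsilon\le\be$, then $T+1\ge1/(5\be)$.
\item[(b)] There are $c,\eta_0>0$, depending only on $\epsilon$, such that if $\eta\le\eta_0$ and all rows have weight at most $r$, then $T\ge\eta^{-c/\ln r}$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of (a)]
Use the parallel schedule. In a round, let $N_c$ be the number of eligible VNs whose only open neighbor is $c$. These sets of VNs are disjoint. We ignore known bits. By Theorem~\ref{th:rev}, on $\Tr$ each set contains at most one erasure, and all CNs are closed after $T$ rounds.

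Put $u_0=1$ and $u_t=1-e^{-(1-\epsilon)u_{t-1}}$. We claim that from any state with $j$ open CNs and $t$ rounds left, this behavior has probability at most $(1-u_t)^j$. This is clear for $t=0$. By induction, the probability is at most the product over the open CNs of
\[
N_c\epsilon(1-\epsilon)^{N_c-1}+(1-\epsilon)^{N_c}(1-u_{t-1}).
\]
For $N_c=0$ this factor is $1-u_{t-1}\le1-u_t$. Otherwise, with $y=(N_c-1)\epsilon$, it is at most $e^{-y}(1+y-(1-\epsilon)u_{t-1})\le1-u_t$. This proves the claim.

Comparing with \eqref{eq:PT} gives $u_T\le4\be$. Since $1/(1-e^{-a})\le1+1/a$, the quantity $(1-\epsilon)^t/u_t$ grows by at most one per step. So $u_T\ge(1-\epsilon)^T/(T+1)$. The special case follows from $(1-\epsilon)^T\ge1-T\be$.
\end{proof}

In the high-rate regime $\epsilon\le\be$, part (a) is the lower bound conjectured in \cite{KM}, in terms of the relative gap $\eta$ and up to a logarithm, for every matrix. For fixed $\epsilon$ it is only logarithmic. Part (b) then rules out any polylogarithmic number of iterations when $r$ is polylogarithmic in $1/\eta$.

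Part (b) is proved in Appendix~\ref{ap:iter}. The idea is that, in a fast decoder, many CNs have a fair chance of being closed by a set of about $\ln T$ untested erasures. Each single such set is much less likely than that, so there are many candidates. By Harris' inequality two of them then often occur together, which is impossible on $\Tr$.

\section{Summary and Conclusions}
On the BEC, every matrix whose design rate approaches capacity under BP is a staircase up to one entry per column, and every regular one is a long chain. For regular codes of large degree with a few known bits, the best attainable fraction of the Shannon threshold is $\lambda^2$. The chain layout is a necessary condition and not a sufficient one.

Two questions remain open. On channels other than the BEC, our results concern DE and do not cover BP on graphs with short cycles. For fixed $\epsilon$, Theorem~\ref{th:iter} falls short of the bound $T=\Omega(1/\eta)$ for arbitrary matrices.

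\appendices
\section{Density Evolution on a Regular Graph}\label{ap:DE}
We prove Lemma~\ref{le:DE}. For a symmetric density $\sa$ of a log-likelihood ratio $L$, let $d_j(\sa)=1-\E\tanh^{2j}(L/2)$. Put $\gamma_j=1/(2j(2j-1)\ln2)$. Then $\sum_j\gamma_j=1$, $\gamma_1>\frac12$, and $\sum_{j\ge J}\gamma_j$ has order $1/J$.

We use the following standard facts \cite{MCT,KYMP}, in the notation of \cite{KU26}. The CN operation multiplies the numbers $1-d_j$. Both node operations preserve degradation, and upgrading a density lowers every $d_j$. With $\circledast$ the VN operation, the entropy satisfies
\begin{equation}\label{eq:ent}
H(\sa\circledast\sa')=\sum_j\gamma_jd_j(\sa)d_j(\sa'),
\end{equation}
and $d_1(\sa)\le H(\sa)=\sum_j\gamma_jd_j(\sa)\le\sqrt{d_1(\sa)}$.

\paragraph{The states}
Each edge $f=(v,c)$ carries a VN-to-CN density $\sx_f$, initially fully erased. The CN-to-VN densities $\sy_f$ are always computed from the current $\sx$. Let $\sx_f^+$ combine the channel density of $v$ with the $\sy$ on its other edges, and let $H_v=H(\sx_f^+\circledast\sy_f)$.

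We change one $\sx_f$ per step. A first sweep over the edges sets each $\sx_f$ to its channel density. Each later sweep sets $\sx_f$ to $\sx_f^+$. All densities only improve, and $\sx_f$ is always degraded with respect to $\sx_f^+$. By monotonicity, $t$ sweeps gain at least as much as $t$ parallel iterations.

For a CN $c$, let $N_j$ count the occurrences among independent events of probabilities $d_j(\sx_f)$, one for each edge $f$ at $c$. Put $\mu_j=\E N_j$ and
\[
\Psi_c=\sum_j\gamma_jP(N_j\le1).
\]
Property (i) is now clear.

\paragraph{Proof of (ii)}
We show that $F=\sum_c\Psi_c-G$, initially zero, never decreases. We have
\[
P(N_j\le1)=\sum_f(1-d_j(\sy_f))-(r-1)P(N_j=0),
\]
and $P(N_j=0)=(1-d_j(\sx_f))(1-d_j(\sy_f))$ for each edge $f$ at $c$. Update an edge $e$ at $c$. This leaves $\sy_e$ unchanged, and for $f\ne e$ it lowers $d_j(\sy_f)$ by some $\Delta_{f,j}\ge0$. By the two identities, $\Psi_c$ increases by
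\[
\sum_{f\ne e}\sum_j\gamma_j\,d_j(\sx_f)\,\Delta_{f,j}.
\]
The edges at $c$ lead to distinct VNs. So by \eqref{eq:ent}, $G$ increases by the same sum with $d_j(\sx_f^+)\le d_j(\sx_f)$ in place of $d_j(\sx_f)$.

\paragraph{Proof of (iii)}
We have $P(N_j\le1)\le2\,\E2^{-N_j}\le2e^{-\mu_j/2}$. Also $\mu_j\ge\mu_1\ge\sum_{v\in\Nb_c}H_v^2$, since $H_v\le H(\sx_f)$.

\paragraph{Proof of (iv)}
By \eqref{eq:ent},
\[
\sum_{v\in\Nb_c}H_v\le\sum_fH(\sx_f\circledast\sy_f)=\sum_j\gamma_j\E[N_j;N_j\ge2].
\]
Conditioning on the first two events that occur gives $\E[N_j;N_j\ge2]\le(2+\mu_j)P(N_j\ge2)$. So the indices with $\mu_j\le\sqrt r$ contribute at most $(2+\sqrt r)(1-\Psi_c)$.

If there are other indices, let $J$ be the first. They contribute $O(r/J)$. Note that $\mu_j$ increases and $\mu_j/j$ decreases in $j$.

If $J<r^{1/4}$, then $\mu_1>r^{1/4}$. For large $r$ this gives $r\Psi_c\le1-\Psi_c$, which implies (iv).

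If $J\ge r^{1/4}$, put $J'=\lceil4J/\sqrt r\rceil$, so that $J'\le J$ for $r\ge16$ and $J'\le5Jr^{-1/4}$. For $j\ge J'$ we have $\mu_j\ge4$, and hence $P(N_j\ge2)\ge\frac12$. Thus $1/J'=O(1-\Psi_c)$, and $r/J=O(r^{3/4}(1-\Psi_c))$.

\paragraph{The degree bound}
Consider the state after the first sweep, and add the densities $\sy_f$ to the channel density of $v$ one at a time. By \eqref{eq:ent}, each lowers the entropy by at most $\sum_j\gamma_jd_j(\sx_f)(1-d_j(\sy_f))$. Summed over the edges of a CN, this is $\sum_j\gamma_jP(N_j=1)$. So each CN contributes at least $\gamma_1P(N_1=0)\ge\frac12(1-h)^r$ to $F$. In the final state $F\le m-G_0\le\eta m$, which gives $(1-h)^r\le2\eta$.\hfill$\square$

\section{Iterations for a Fixed Erasure Probability}\label{ap:iter}
We prove Theorem~\ref{th:iter}(b). Keep only the rows in $U$ and the at most $rm$ VNs of $\Nb(U)$ that are not known bits. Implied constants depend only on $\epsilon$, and $\eta$ is small. We must show
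\begin{equation}\label{eq:goal}
\ln(1/\eta)=O(\ln T\,\ln r).
\end{equation}
By Theorem~\ref{th:iter}(a) and \eqref{eq:deg}, both $T$ and $r$ are $\Omega(\ln(1/\eta))$. We may assume $T,r\le1/\eta$, since \eqref{eq:goal} is otherwise immediate.

\subsection{Derivations}
Fix a state of the reverse decoder. A \emph{derivation} of size $j$ of a CN $c$ is a set $\{v_1,\dots,v_j\}$ of untested VNs for which there are distinct open CNs $c_1,\dots,c_j=c$ such that:
\begin{itemize}
\item $v_i$ is adjacent to $c_i$, and all its open neighbors lie in $\{c_1,\dots,c_i\}$;
\item each $c_i$ with $i<j$ is adjacent to some $v_{i'}$ with $i'>i$.
\end{itemize}
A derivation is \emph{erased} if it is contained in $E$.

On $\Tr$, draw an arc from $c$ to every other neighbor of $v(c)$. The \emph{ancestors} of $c$ are the CNs reachable from it, including $c$. The arcs form an acyclic graph with in-degrees at most $r$, and the ancestors of a closed CN are closed.

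On $\Tr$, every open CN $c$ has exactly one erased derivation, namely the set of all $v(c')$ with $c'$ an open ancestor of $c$. This set is a derivation, when ordered by decreasing label. Conversely, in an erased derivation, $v_i=v(c')$ for some $c'$. This $c'$ is open by Theorem~\ref{th:rev}, so it lies in $\{c_1,\dots,c_i\}$. By induction on $i$, it is $c_i$. The two conditions then say that the $c_i$ are exactly the open ancestors of $c$.

\begin{lemma}\label{le:two}
Fix a state, integers $1\le a\le b$, and $0<\theta\le1$. Let $Y_1$ and $Y_2$ count the CNs with at least one and at least two erased derivations of size in $[a,b]$. With $\Lambda=(br)^b$, and given the past,
\[
P\bigl(Y_1\ge(\epsilon^a+2\theta)m,\ Y_2=0\bigr)\le e^{-\theta^4m/(8r\Lambda^2)} .
\]
\end{lemma}
\begin{proof}
Let $p_c$ be the probability that $c$ is counted by $Y_1$, and suppose $p_c>\epsilon^a$. Each derivation in question is erased with probability at most $\epsilon^a$. Collect derivations of $c$ one by one until the probability that one of them is erased first reaches $(p_c-\epsilon^a)/2$. It is then at most $(p_c+\epsilon^a)/2$. So one of the remaining derivations is erased with probability at least $(p_c-\epsilon^a)/2$.

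Both events are increasing, and hence positively correlated \cite{Harris}. By convexity,
\[
\E Y_2\ge\frac14\sum_c(p_c-\epsilon^a)_+^2\ge\frac m4\Bigl(\frac{\E Y_1}m-\epsilon^a\Bigr)_+^2 .
\]
Thus either $\E Y_1\le(\epsilon^a+\theta)m$ or $\E Y_2\ge\theta^2m/4$. The event of the lemma then requires $Y_1$, respectively $Y_2$, to deviate from its mean by at least $\theta^2m/4$ in a fixed direction.

A VN in a derivation of $c$ of size at most $b$ is joined to $c$ by a path through open CNs and at most $b$ VNs, each of which has at most $b$ open neighbors. From a given VN there are at most $\sum_{j\le b}b^jr^{j-1}\le\Lambda$ such paths. So one bit changes $Y_1$ and $Y_2$ by at most $\Lambda$. McDiarmid's inequality \cite{McD} bounds a one-sided deviation by $y$ by $\exp(-2y^2/(rm\Lambda^2))$, which proves the lemma.
\end{proof}

\subsection{Finding Many Short Derivations}
Put $\beta=(1-\epsilon)/2$, $a=\lceil C_0\ln T\rceil$, and
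\[
J=\lceil\log_2(16r^a/\beta)\rceil,\qquad\theta=\frac{\beta}{24TJ}.
\]
Since $\ln r\le\ln(1/\eta)=O(T)$, we have $J=O(aT)$. We can therefore choose the constant $C_0$ so that $\epsilon^a\le\theta$ and $Je^{-a/2}\le\frac14$. Let $\Lambda=(4ar)^{4a}$ and $\pi=e^{-\theta^4m/(8r\Lambda^2)}$.

Apply Lemma~\ref{le:two} to the initial state, with sizes in $[1,a]$ and with $\beta/4$ in place of $\theta$. We may assume $\eta\le\beta/2$. Then on $\Tr$, outside an event of probability at most $\pi$, at least $\beta m$ CNs have more than $a$ ancestors.

Now split each round of the parallel schedule into $J$ stages. In each of the first $J-1$ stages, every VN still due in this round is tested with probability $\frac12$, using independent auxiliary coins. The last stage tests the rest. The states between rounds do not depend on these coins.

Fix $E\in\Tr$ outside the exceptional event, and let $c$ have more than $a$ ancestors. Consider the round in which its number of open ancestors falls below $a$, and let $M_c$ ancestors be closed in this round. On a path from $c$ to one of them, all other CNs are closed in later rounds, so the path has fewer than $a$ arcs. Since in-degrees are at most $r$, this gives $\sum_cM_c\le mr^a$. Hence at least $\beta m/2$ of these CNs have $M_c\le2r^a/\beta$.

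Let $c$ be one of them. With probability at least $\frac34$, all its $M_c$ ancestors are closed before the last stage, by the choice of $J$. In any earlier stage, the number of open ancestors drops from above $4a$ to below $a$ with probability at most $e^{-a/2}$, by Hoeffding's inequality. So with probability at least $\frac12$, this number lies in $[a,4a]$ at the start of some stage.

The expected number of CNs for which this happens is at least $\beta m/4$. With probability at least $\beta/8$, it therefore happens for at least $\beta m/8$ CNs. In that case one of the $TJ$ stages starts with $Y_1\ge3\theta m$ for sizes in $[a,4a]$, while $Y_2=0$ because $\Tr$ holds. Lemma~\ref{le:two} and a union bound over the stages give
\[
P(\Tr)\le(1+8TJ/\beta)\,\pi .
\]

The logarithm of the prefactor is $O(\ln T)=O(\ln(1/\eta))$. This is $O(m\be)$, because $\eta m\ge1$. Comparing with \eqref{eq:PT} yields $\theta^4/(r\Lambda^2)=O(\be)$, and so $\ln(1/\eta)=O(a\ln(ar))$. Finally, $a=O(\ln T)$ and $a=O(\ln(1/\eta))=O(r)$, which proves \eqref{eq:goal}.\hfill$\square$

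\end{document}
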